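# A Square Law for Off-Policy Evaluation in Robust Markov Decision Processes without a Quantile Oracle

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the worst-case value $V_\Lambda$ of a policy when transition densities may be rescaled by factors between $1/\Lambda$ and $\Lambda$. Bennett, Kallus, Oprescu, Sun and Wang estimate $V_\Lambda$ from i.i.d. transitions using a value class that is complete under the robust Bellman operator, together with a quantile regression oracle. We determine what can be learned without the oracle.

Assume bounded coverage and a finite-dimensional class that is complete at every sensitivity level in a set $L$. For $1<\Lambda\le\Lambda'$ in $L$, we ask for an estimate in $[V_{\Lambda'}-\varepsilon,V_\Lambda+\varepsilon]$, with a sample size that does not depend on the state space. We give a necessary and sufficient condition for every $L$. With $L=\{\Lambda,\Lambda'\}$, the task is possible exactly when $\Lambda'\ge\Lambda^2$. Adding the nominal level $1$ allows every $\Lambda'>\Lambda$. Adding all levels above $\Lambda$ instead gives an explicit frontier asymptotic to $\Lambda^2/3$. The sharp bound itself is learnable exactly when $\inf L=1$ and $\Lambda$ is a limit point of $L$. When the condition fails and the discount is near one, no estimator can uniformly distinguish $V_\Lambda\approx0$ from $V_{\Lambda'}\approx1$.

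## 1 Introduction

In ordinary off-policy evaluation (OPE), two assumptions remove all dependence on the size of the state space. The data must cover the target policy, and a small value class must be complete, meaning closed under the Bellman operator [3, 13]. Robust OPE asks for the worst value over a set of perturbed environments. There, existing guarantees also assume something about the dual variable of the robust Bellman operator.

Bennett et al. [1] study the multiplicative perturbation model, in which this dual variable is a conditional quantile of the next-state value. They observe that earlier analyses [2, 14] need completeness for every possible choice of the dual variable. They reduce this to completeness under the robust operator alone, provided an oracle estimates the quantile in sup norm. The oracle's error enters their bounds only at second order. One might hope to remove the oracle altogether, or to pay for its removal with a slightly conservative bound.

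The model has its own scale for conservatism. Say that an estimate *brackets* $(\Lambda,\Lambda')$ if it lies between $V_{\Lambda'}$ and $V_\Lambda$, up to a small error. Such an estimate is a valid lower bound at level $\Lambda$, and it is as informative as the sharp bound at level $\Lambda'$. A sensitivity analysis usually reuses one value class at several levels, so we allow completeness on an arbitrary set $L$ of levels. We ask which brackets this makes learnable. Table 1 gives the main cases.

| Complete at | Learnable $\Lambda'$ | Frontier for $\Lambda=2,4,8$ |
|---|---|---|
| $\{\Lambda\}$ | none, if the discount is near one | none |
| $\{\Lambda,\Lambda'\}$ | exactly $\Lambda'\ge\Lambda^2$ | $4,\ 16,\ 64$ |
| $[\Lambda,\infty)$ | exactly those satisfying (5) with $\lambda=\Lambda$ | about $2.43,\ 7.37,\ 25.3$ |
| $\{1,\Lambda,\Lambda'\}$ | exactly $\Lambda'>\Lambda$ | $2,\ 4,\ 8$, not attained |
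| $[1,\Lambda]$ | all $\Lambda'\ge\Lambda$ | $2,\ 4,\ 8$ |

*Table 1: Brackets learnable from i.i.d. transitions, given bounded coverage and a finite-dimensional class.*

We make three contributions.

1. We give an estimator that builds its thresholds from the value class. It needs no quantile oracle, density or margin condition. In rows 2, 4 and 5 of Table 1, its error is $\widetilde O(n^{-1/2})$ (Section 3).
2. For $\Lambda,\Lambda'\in L$, we show that every estimator fails when such thresholds do not exist. The hard instances also satisfy the density-ratio realizability and completeness assumptions of [1] (Section 4).
3. We evaluate the resulting criterion. This gives the square law, the frontier for half-lines, and a characterization of when the sharp bound is learnable (Section 5).

### 1.1 Related Works

**Robust OPE with Function Approximation.** The perturbation model extends Tan's marginal sensitivity model [16]. Panaganti et al. [14] assume a function class for the dual variable. Bruns-Smith and Zhou [2] and Bennett et al. [1] estimate quantiles. Cheng et al. [4] avoid completeness, for other uncertainty sets, by learning a smooth transition density. These works give sufficient conditions, whereas we characterize what completeness alone provides. Our estimator has the max–min form of Jiang and Huang [12]. It also uses the fact, exploited in [1, 5], that a wrong quantile errs in the conservative direction.

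**Elicitability and Expectiles.** Conditional value-at-risk (CVaR) has nonconvex level sets and is therefore not elicitable [9, 17], although it is elicitable jointly with the quantile [7]. Our criterion is a version of the level-set condition that involves several levels and allows slack between them.

The positive half of the square law rests on a known nesting. Rosenbaum's model with parameter $\Lambda^2$ lies between the marginal models with parameters $\Lambda$ and $\Lambda^2$ [19], and its bound is an expectile [18]. Drapeau and Tadese [6] prove optimal inequalities between expectiles and mean–CVaR mixtures. Those inequalities concern one particular surrogate. Our lower bound concerns all estimators.

**Lower Bounds in Offline RL.** We hide types among many copies of a state and apply a birthday argument, following Foster et al. [8]; see also Jia et al. [11]. Their value classes are realizable but not complete. Ours are exactly complete at every level in $L$.

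## 2 Preliminaries

The MDP has standard Borel state and action spaces, a reward $r(s,a)\in[0,1]$, a discount $\gamma\in(0,1)$, an initial law $d_1$, and a possibly randomized target policy $\pi$. These are known, while the kernel $P$ is unknown. We observe $n$ i.i.d. transitions with $(s,a)\sim\nu$ and $s'\sim P(\cdot\mid s,a)$.

For a constant level $t\ge1$, let $\mathcal U_t(P)$ be the set of kernels $U$ with
$$t^{-1}\le \frac{dU(\cdot\mid s,a)}{dP(\cdot\mid s,a)}\le t\qquad\text{for all }s,a.$$
Let $d_U$ be the normalized discounted state–action visitation law of $\pi$ under $U$, started from $d_1$. The worst-case value is $V_t=\inf_{U\in\mathcal U_t(P)}\mathbb E_{d_U}r$. It lies in $[0,1]$ and is nonincreasing in $t$. Best-case values reduce to worst-case values on replacing $r$ by $1-r$.

**Notations.** Write $x_+=\max(x,0)$ and $\tau_t=1/(1+t)$. We write $q(s,\pi)$ for the average of $q(s,a)$ over $a\sim\pi(s)$, and $q(d_1,\pi)$ for its further average over $d_1$. The sample mean is $\mathbb E_n$. A law $F$ on $[0,1]$ has mean $\mu_F$, left-continuous quantile function $\beta_F$, and integrated quantile $G_F(u)=\int_0^u\beta_F$.

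**Robust Means and Thresholds.** For $Y\sim F$, define
$$\rho_t(F)=\inf\{\mathbb E[\xi Y]:\ t^{-1}\le\xi\le t,\ \mathbb E\xi=1\},$$
$$\psi_t(y,b)=b+t^{-1}(y-b)_+-t(b-y)_+,\qquad D_t(F,b)=\mathbb E\,\psi_t(Y,b).$$
The function $D_t(F,b)$ is affine in $F$, concave and $t$-Lipschitz in the threshold $b$, and nonincreasing in $t$. The next lemma is standard CVaR duality [1, 15] in the form we need.

**Lemma 1.** For all $t\ge1$ and $b\in\mathbb R$,
$$\rho_t(F)=\mu_F/t+(t-t^{-1})\,G_F(\tau_t),\tag{1}$$
$$\rho_t(F)-D_t(F,b)=(t-t^{-1})\Big[\int_0^{\tau_t}(\beta_F-b)_++\int_{\tau_t}^1(b-\beta_F)_+\Big].\tag{2}$$
In particular, $\rho_t(F)=\max_{b\in[0,1]}D_t(F,b)$. For $t>1$, the maximizers are the $\tau_t$-quantiles of $F$.

**Bellman Operators.** We scale $Q$-functions to $[0,1]$. Let $F^q_{s,a}$ be the law of $q(s',\pi)$ under $P(\cdot\mid s,a)$, and put
$$\mathcal T_tq(s,a)=(1-\gamma)r(s,a)+\gamma\rho_t(F^q_{s,a}).$$
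This is a sup-norm $\gamma$-contraction. Its fixed point $Q_t$ satisfies $V_t=Q_t(d_1,\pi)$ [1, 10].

### 2.1 Learnable Brackets

Throughout, $1<\Lambda\le\Lambda'<\infty$, $\tau=\tau_\Lambda$, and $\Lambda\in L\subseteq[1,\infty)$. The learner has a nonempty class $\mathcal Q$ of measurable $[0,1]$-valued functions. We say that $\mathcal Q$ has *dimension* $d\ge1$ if, for every $\eta\in(0,1]$, it contains a sup-norm $\eta$-net of size at most $(2/\eta)^d$.

**Assumption 1 (Completeness on $L$).** $\mathcal T_tq\in\mathcal Q$ for all $q\in\mathcal Q$ and $t\in L$.

**Assumption 2 (Coverage).** Some $U\in\mathcal U_\Lambda(P)$ attaining $V_\Lambda$ satisfies $d_U\le C\nu$.

For $L=\{\Lambda\}$, these are the completeness and bounded density-ratio assumptions of [1].

**Definition 1.** Fix $\gamma$. The bracket $(\Lambda,\Lambda')$ is *learnable from $L$* if, for all $C,d,\varepsilon,\delta$, there is a sample size $n$ with the following property. For every choice of the spaces and of $r,\pi,d_1,\nu,\mathcal Q$, with $\mathcal Q$ of dimension $d$, some estimator satisfies
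$$V_{\Lambda'}-\varepsilon\le\widehat V\le V_\Lambda+\varepsilon\tag{3}$$
with probability at least $1-\delta$ under every $P$ obeying Assumptions 1 and 2.

The case $\Lambda'=\Lambda$ is estimation of the sharp bound.

## 3 Bracket Estimation with Thresholds from the Value Class

### 3.1 Identification of Thresholds

For $q\in\mathcal Q$ and $t\in L$, completeness places the function $(s,a)\mapsto\rho_t(F^q_{s,a})$ in a small known class. Thresholds computed from these functions therefore also lie in a small class. What matters is whether the robust means determine a good enough threshold.

**Definition 2.** Two laws *agree on $L$* if $\rho_t(F_1)=\rho_t(F_2)$ for all $t\in L$. The set $L$ has *shared thresholds* for $(\Lambda,\Lambda')$ if any two laws on $[0,1]$ that agree on $L$ admit a single $b\in[0,1]$ with
$$D_\Lambda(F_i,b)\ge\rho_{\Lambda'}(F_i),\qquad i=1,2.\tag{4}$$

Two explicit rules will be useful. The first is the nesting inequality discussed in Section 1.1.

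**Lemma 2.** Let $F$ be a law on $[0,1]$.

(a) If $\Lambda'\ge\Lambda^2$, then $b=\rho_{\Lambda'}(F)$ satisfies $D_\Lambda(F,b)\ge\rho_{\Lambda'}(F)$.

(b) For $t>1$ with $t\ne\Lambda$, let $b=\dfrac{G_F(\tau_t)-G_F(\tau)}{\tau_t-\tau}$. Then $D_\Lambda(F,b)\ge\rho_\Lambda(F)-\Lambda|\tau_t-\tau|$. If $t>\Lambda$, then also $D_\Lambda(F,b)\ge\rho_t(F)$.

By (1), $G_F(\tau_t)=(t\rho_t-\rho_1)/(t^2-1)$. So the threshold in (b) is a linear combination of $\rho_1$, $\rho_\Lambda$ and $\rho_t$. This is where the nominal level enters.

### 3.2 Estimating the Bracket

> **Algorithm 1: Max–min bracket estimator**
>
> **Input:** the data, $C$, a finite $\eta$-net $\mathcal Q_0\subseteq\mathcal Q$, and a finite set $\mathcal B$ of $[0,1]$-valued threshold functions.
>
> 1. Set $Z_{q,b}=(1-\gamma)r(s,a)+\gamma\psi_\Lambda\big(q(s',\pi),b(s,a)\big)-q(s,a)$.
> 2. Output
> $$\widehat V=\max_{q\in\mathcal Q_0,\,b\in\mathcal B}\ \min_{g\in\mathcal Q_0}\Big\{q(d_1,\pi)+\frac{C}{1-\gamma}\,\mathbb E_n\big[\mathbb 1\{q(s,a)>g(s,a)\}\,Z_{q,b}\big]\Big\}.$$

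The inner minimum searches for the region where $q$ exceeds $\mathcal T_\Lambda q$. This makes the output valid up to sampling and net error, whatever $\mathcal B$ is. The choice of $\mathcal B$ governs how informative it is.

**Theorem 1.** Let $\Lambda,\Lambda'\in L$. If $L$ has shared thresholds for $(\Lambda,\Lambda')$, then Algorithm 1, with suitable $\eta$ and $\mathcal B$, learns this bracket for every $\gamma\in(0,1)$.

Suppose, more specifically, that one of the following holds:

- $\Lambda'\ge\Lambda^2$;
- $1\in L$ and $\Lambda'>\Lambda$;
- $[1,\Lambda]\subseteq L$ and $\Lambda'=\Lambda$.

Then, under Assumptions 1 and 2, for $\mathcal Q$ of dimension $d$ and $n\ge2$, the bracket (3) holds with probability at least $1-\delta$ for
$$\varepsilon=\frac{K\,C}{1-\gamma}\sqrt{\frac{d\log n+\log(1/\delta)}{n}},$$
where $K$ depends only on $\Lambda$ and $\Lambda'$.

The third case estimates the sharp bound with no oracle. The proofs for this section are in Appendices A and B.

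## 4 Lower Bounds with Hidden Types

Suppose two laws agree on $L$ but share no threshold. By the minimax theorem, some mixture of them has a robust mean at level $\Lambda$ that is lower than their common robust mean at level $\Lambda'$. We assign the two laws secretly to many copies of a state. Bellman operators at levels in $L$ treat all copies alike, so the value class stays small and complete. As long as no copy is seen twice, the data look as though every copy follows the mixture. Repeating the step and rewarding a high success count amplifies the discrepancy.

An *$N$-hard family* consists of kernels $P_0$ and $(P_\omega)_{\omega\in\Omega}$, with $\Omega$ finite, that share all the known objects, including $\nu$ and $\mathcal Q$. Each kernel satisfies Assumptions 1 and 2. For every $n$, the law of the data under $P_0$ is within total variation $n^2/(2N)$ of the uniform mixture of its laws under the $P_\omega$.

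**Theorem 2.** Let $\Lambda,\Lambda'\in L$, and suppose $L$ does not have shared thresholds for $(\Lambda,\Lambda')$. There is $\Delta>0$ such that, for all integers $H,N\ge1$ and all $\gamma\in(0,1)$, some $N$-hard family satisfies
$$V_\Lambda(P_0)\le e^{-H\Delta^2/2},\qquad V_{\Lambda'}(P_\omega)\ge\gamma^{2H}\big(1-e^{-H\Delta^2/2}\big)\quad\text{for all }\omega.$$
Its constants $C$ and $d$ do not depend on $N$ or $\gamma$. For $H=1$, it also satisfies $V_{\Lambda'}(P_\omega)-V_\Lambda(P_0)=\gamma^2\Delta$. Consequently, the bracket is not learnable for any $\gamma$.

Taking $H$ large and then $\gamma$ near one sends the two values to opposite ends of $[0,1]$.

**Remark 1.** Knowledge of the density ratio does not help. The assumptions of [1] on this ratio ask for classes $\mathcal W,\mathcal F$ with $w^-\in\mathcal W$ and $\mathcal J_{U^-}'(\mathcal W-w^-)\subseteq\mathcal F$. Here $U^-$ is a worst-case kernel, $w^-$ is the density of $d_{U^-}$ relative to $\nu$, and $\mathcal J'_U$ is the $L_2(\nu)$-adjoint of $f\mapsto\gamma\mathbb E_U[f(s',\pi)\mid s,a]-f$. The whole family in Theorem 2 satisfies these conditions with bounded classes of sizes at most two and three.

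Theorems 1 and 2 assume $\Lambda'\in L$. With completeness only at the target level, no finite inflation is enough.

**Theorem 3.** Let $L=\{\Lambda\}$ and $\varepsilon>0$. There are $\gamma_0<1$, $C$ and $d$ such that, for all $\gamma\in[\gamma_0,1)$ and all $N$, some $N$-hard family satisfies
$$V_\Lambda(P_0)\le\varepsilon,\qquad\inf_{t\ge1}V_t(P_\omega)\ge1-\varepsilon\quad\text{for all }\omega.$$

Appendix C proves both theorems and the remark.

## 5 The Exact Frontier of Learnable Brackets

Theorems 1 and 2 reduce learnability to a question about pairs of laws on an interval. We now answer it in the cases of Table 1.

**Theorem 4.** Let $\gamma\in(0,1)$ and $\Lambda,\Lambda'\in L$. The bracket $(\Lambda,\Lambda')$ is learnable from $L$ if and only if $L$ has shared thresholds for it. In particular:

(a) **Square law.** For $L=\{\Lambda,\Lambda'\}$, it is learnable if and only if $\Lambda'\ge\Lambda^2$.

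(b) **Half-lines.** For $L=[\lambda,\infty)$ with $1<\lambda\le\Lambda$, it is learnable if and only if
$$\frac1\Lambda-\frac1{\Lambda'}\ \ge\ \Big(1-\frac1\lambda\Big)^2\varphi(\Lambda),\qquad\varphi(\Lambda)=\frac{2}{(\Lambda+1)\big(1+\sqrt{1-\Lambda^{-2}}\big)}.\tag{5}$$
Condition (5) is necessary for every $L\subseteq[\lambda,\infty)$.

(c) **The nominal level.** If $\inf L=1$ and $\Lambda'>\Lambda$, it is learnable.

(d) **Sharp bounds.** The bracket $(\Lambda,\Lambda)$ is learnable if and only if $\inf L=1$ and $\Lambda$ lies in the closure of $L\setminus\{\Lambda\}$.

The proof is in Appendix D. Part (b) shows that even a whole interval of levels around $\Lambda$ need not determine the quantile. The reason is visible in (1). A drop in the mean can be offset, simultaneously at every $t\ge\lambda$, by raising the lower quantiles. The required rise diverges as $\lambda\downarrow1$. For $\lambda=\Lambda$, equality in (5) gives $1/\Lambda'=3\Lambda^{-2}+O(\Lambda^{-3})$. Completeness at all larger levels thus improves the square law only by an asymptotic factor of three.

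As an example, take the grid $L=\{1,2,4,8\}$ from the synthetic experiments of [1]. Completeness on this grid makes the brackets $(2,4)$ and $(4,8)$ learnable, but it makes none of the sharp bounds $V_2,V_4,V_8$ learnable. From $\{4,8\}$ alone, the bracket $(4,8)$ is not learnable either.

## 6 Conclusion

The quantile oracle of [1] cannot simply be deleted, and completeness at finitely many levels cannot replace it for sharp estimation. Completeness on $[1,\Lambda]$ can. For conservative bounds with both endpoints in $L$, shared thresholds decide exactly what is learnable.

These are minimax statements about i.i.d. transitions and constant sensitivity levels. The hard instances have atoms in their next-value laws, so they do not cover models with additional density assumptions. We do not claim that Algorithm 1 is computationally or semiparametrically efficient. Outside the three explicit cases of Theorem 1, we prove no rate.

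# Appendices

## A Proofs for Identification Results

**Proof of Lemma 1.** Every feasible $\xi$ satisfies $\mathbb E[\xi Y]=b+\mathbb E[\xi(Y-b)]\ge D_t(F,b)$.

Put weight $t$ on the lowest $\tau_t$ of the mass and weight $1/t$ on the rest, averaging the two weights on an atom if necessary. This is feasible because $t\tau_t+(1-\tau_t)/t=1$. Its value is the right side of (1), which equals
$$b+t\int_0^{\tau_t}(\beta_F-b)+t^{-1}\int_{\tau_t}^1(\beta_F-b).$$
Subtracting $D_t(F,b)$ gives the right side of (2). That expression vanishes at $b=\beta_F(\tau_t)$. So these weights are optimal, and both identities follow. ∎

**Proof of Lemma 2.** (a) Let $\xi=\Lambda$ on $\{Y<b\}$ and $\xi=1/\Lambda$ elsewhere. Then $\xi/\mathbb E\xi\in[\Lambda^{-2},\Lambda^2]$ is feasible at level $\Lambda'$. Since $b=\rho_{\Lambda'}(F)$, we get $\mathbb E[\xi(Y-b)]\ge0$. Hence $D_\Lambda(F,b)=b+\mathbb E[\xi(Y-b)]\ge b$.

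(b) The number $b$ is the average of $\beta_F$ between $\tau$ and $\tau_t$. So there is a point $u$ in the closed interval between them such that $\beta_F\le b$ to the left of $u$ and $\beta_F\ge b$ to the right. At level $\Lambda$, the integrands in (2) are at most one and vanish outside the interval between $u$ and $\tau$. This gives the first bound.

If $t>\Lambda$, then $u=\tau_{t'}$ for some $t'\in[\Lambda,t]$. Therefore $D_\Lambda(F,b)\ge D_{t'}(F,b)=\rho_{t'}(F)\ge\rho_t(F)$. ∎

## B Proofs for the Bracket Estimator

### B.1 An Oracle Inequality

**Lemma 3.** Let Assumptions 1 and 2 hold with $\Lambda,\Lambda'\in L$, and let $\zeta\ge0$. Suppose that for each $q\in\mathcal Q_0$ some $b\in\mathcal B$ satisfies
$$D_\Lambda\big(F^q_{s,a},b(s,a)\big)\ge\rho_{\Lambda'}(F^q_{s,a})-\zeta\qquad\text{for all }s,a.\tag{6}$$
Then Algorithm 1 satisfies (3) with probability at least $1-\delta$, where
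$$\varepsilon=\frac{C(3\eta+\gamma\zeta+e_n)}{1-\gamma},\qquad e_n=\Lambda\sqrt{\frac{2\log(2|\mathcal Q_0|^2|\mathcal B|/\delta)}{n}}.$$

*Proof.* On $[0,1]^2$ we have $\psi_\Lambda\in[1-\Lambda,1]$, so $Z_{q,b}\in[-\Lambda,1]$. By Hoeffding's inequality and a union bound, with probability at least $1-\delta$ every sample mean in the algorithm is within $e_n$ of its expectation. We work on this event.

*Validity.* Fix any $q\in\mathcal Q_0$ and $b\in\mathcal B$. By completeness, some $g\in\mathcal Q_0$ is within $\eta$ of $\mathcal T_\Lambda q$. Lemma 1 gives $\mathbb E[Z_{q,b}\mid s,a]\le\mathcal T_\Lambda q-q$. We have $q-\mathcal T_\Lambda q\ge-\eta$ where $q>g$, and $q-\mathcal T_\Lambda q\le\eta$ elsewhere. Thus
$$\mathbb E[\mathbb 1\{q>g\}Z_{q,b}]\le-\mathbb E_\nu(q-\mathcal T_\Lambda q)_++\eta.$$
Take $U$ from Assumption 2. Its Bellman operator $\mathcal T_Uq=(1-\gamma)r+\gamma\mathbb E_U[q(s',\pi)\mid s,a]$ satisfies $\mathcal T_Uq\ge\mathcal T_\Lambda q$. Telescoping along trajectories gives
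$$q(d_1,\pi)-V_\Lambda=\frac{\mathbb E_{d_U}[q-\mathcal T_Uq]}{1-\gamma}\le\frac{C}{1-\gamma}\,\mathbb E_\nu(q-\mathcal T_\Lambda q)_+.$$
Together, the two displays give $\widehat V\le V_\Lambda+C(\eta+e_n)/(1-\gamma)$.

*Tightness.* Iterating $\mathcal T_{\Lambda'}$ shows that $Q_{\Lambda'}$ lies in the closure of $\mathcal Q$. So some $q\in\mathcal Q_0$ is within $\eta$ of it, and this $q$ satisfies $\mathcal T_{\Lambda'}q\ge q-2\eta$. With $b$ from (6), we get $\mathbb E[Z_{q,b}\mid s,a]\ge-2\eta-\gamma\zeta$. For every $g$, the objective is then at least
$$V_{\Lambda'}-\eta-\frac{C(2\eta+\gamma\zeta+e_n)}{1-\gamma}.$$
Since $C\ge1$, this proves the lower bound in (3). ∎

### B.2 Proof of Theorem 1

Let $\mathcal R=\{(g-(1-\gamma)r)/\gamma:g\in\mathcal Q_0\}$. For $q\in\mathcal Q_0$ and $t\in L$, completeness provides a member of $\mathcal R$ within $\eta/\gamma$ of the function $(s,a)\mapsto\rho_t(F^q_{s,a})$.

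**The general case.** Fix $\zeta>0$. The laws on $[0,1]$ form a compact space in the 1-Wasserstein metric. In this metric, $D_t(\cdot,b)$ and $\rho_t$ are $t$-Lipschitz. Hence the pairs $(F_1,F_2)$ with
$$\max_{b\in[0,1]}\ \min_{i}\,\big[D_\Lambda(F_i,b)-\rho_{\Lambda'}(F_i)\big]\le-\zeta$$
form a compact set. By hypothesis, no pair in this set agrees on $L$. The open sets $\{|\rho_t(F_1)-\rho_t(F_2)|>2\alpha\}$, for $t\in L$ and $\alpha>0$, therefore cover it.

A finite subcover gives a finite set $L_0\subseteq L$ and a number $\alpha>0$ with the following property. Define
$$I_F=\{b\in[0,1]:D_\Lambda(F,b)\ge\rho_{\Lambda'}(F)-\zeta\}.$$
If the robust means of $F_1$ and $F_2$ differ by at most $2\alpha$ at every level in $L_0$, then $I_{F_1}\cap I_{F_2}\neq\emptyset$.

Each $I_F$ is a compact interval, by concavity. For $z\in(\alpha\mathbb Z)^{L_0}$, consider the laws $F$ with $|\rho_t(F)-z_t|\le\alpha$ for all $t\in L_0$. Their intervals intersect pairwise, so they have a common point $B(z)$. Put $B(z)=0$ if there is no such law.

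Take $\eta\le\gamma\alpha/2$. For each tuple in $\mathcal R^{L_0}$, round its values to the nearest multiples of $\alpha$ and apply $B$. Let $\mathcal B$ be the set of functions obtained in this way. Then (6) holds, and $|\mathcal B|\le(2/\eta)^{d|L_0|}$. Choose $\zeta$, then $\eta$, and then $n$ to make the error in Lemma 3 as small as required. None of these choices depends on the state or action space.

**The explicit cases.** Use, respectively:

- Lemma 2(a);
- Lemma 2(b) with $t=\Lambda'$;
- Lemma 2(b) with the level $t\in(1,\Lambda)$ defined by $\tau_t=\tau+(1/2-\tau)/(2n)$.

In the last case, $t$ stays bounded away from one. Each threshold is a linear combination of at most three robust means at levels in $L$, with coefficients $O(n)$. It satisfies (6) with $\zeta=O(1/n)$. The implied constants depend only on $\Lambda$ and $\Lambda'$.

Form $\mathcal B$ by substituting members of $\mathcal R$ into this combination and clipping to $[0,1]$. Then $|\mathcal B|\le|\mathcal Q_0|^3$. Since $D_\Lambda$ is Lipschitz in $b$, condition (6) holds with $\gamma\zeta=O(1/n+n\eta)$. Lemma 3 with $\eta=n^{-2}$ gives the stated rate. ∎

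## C Proofs for the Lower Bounds

### C.1 The Construction

Take two laws $F_1,F_2$ on $[0,1]$ that agree on $L$, positive rational weights with $p_1+p_2=1$, and a cutoff $c\in(0,1)$. Put $\bar F=p_1F_1+p_2F_2$.

**Types.** Choose an integer $M$ and a map $\chi:\mathbb Z_M\to\{1,2\}$ that takes the value $i$ on a fraction $p_i$ of its domain. An *index* is a pair $x=(\ell,z)\in\{1,\dots,N\}\times\mathbb Z_M$, and $\ell$ is its *cell*. Given $\omega\in\Omega=\mathbb Z_M^N$, the type of $x$ is $\chi(z+\omega_\ell)$. In every cell, exactly a fraction $p_i$ of the indices have type $i$.

**States.** For each $0\le j\le h<H$, there are two blocks of states:

- *walk states* $(h,j,x)$, one for each index $x$;
- *coin states* $(h,j,i,y)$, with $i\in\{1,2\}$ and $y$ in the support of $F_i$.

Two absorbing states, Win and Lose, form one block each. There are $R=H(H+1)+2$ blocks in all. The reward is one at Win and zero elsewhere. The initial state is $(0,0,x)$ with $x$ uniform.

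**Policy and data.** The actions are $0$ and $1$. At a coin state, $\pi$ chooses $1$ with probability $y$. Elsewhere the action has no effect, and $\pi$ is uniform. The law $\nu$ picks a uniform block and a uniform action. In a walk block it picks a uniform index. In a coin block it picks $i\sim p$ and $y\sim F_i$.

**Kernels.** A walk state $(h,j,x)$ leads to $(h,j,i,y)$ with $y\sim F_i$. Under $P_\omega$, the label $i$ is the type of $x$. Under $P_0$, it is drawn afresh from $p$.

If $h+1<H$, the coin state $(h,j,i,y)$ with action $a$ leads to $(h+1,j+a,x')$. Under $P_0$, the index $x'$ is uniform. For $P_\omega$ we use two variants:

- in the *refreshing* variant, $x'$ is uniform;
- in the *persistent* variant, $x'$ is uniform among the indices of type $i$.

If $h+1=H$, the coin state leads to Win when $j+a\ge cH$, and to Lose otherwise.

**Lemma 4.** Both variants are $N$-hard families, with $d=H(H+2)$ and $C=2R\Lambda/\min_ip_i$. For $t\in L$,
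$$V_t=\gamma^{2H}\Pr\{\mathrm{Bin}(H,c_t)\ge cH\},\tag{7}$$
where $c_t=\rho_t(\bar F)$ under $P_0$ and $c_t=\rho_t(F_1)=\rho_t(F_2)$ under $P_\omega$.

*Proof. Completeness.* Let $\mathcal Q$ consist of the functions equal to $1$ at Win and $0$ at Lose that have the form
$$q((h,j,x),a)=v_h(j),\qquad q((h,j,i,y),a)=f_h(j+a),$$
where each $v_h$ and $f_h$ is nondecreasing with values in $[0,1]$. There are $\sum_{h<H}(2h+3)=H(H+2)$ coordinates, which gives the dimension bound.

At a coin state, the policy average of $q$ is $f_h(j)+y\,(f_h(j+1)-f_h(j))$. This is a nondecreasing affine function of $y$. After a coin state and an action, the next value is deterministic. Put $v_H(j)=\mathbb 1\{j\ge cH\}$. For $t\in L$, the operator $\mathcal T_t$ keeps the values at Win and Lose and acts by
$$v_h(j)\leftarrow\gamma\big[(1-c_t)f_h(j)+c_tf_h(j+1)\big],\qquad f_h(j)\leftarrow\gamma v_{h+1}(j).$$
The result does not depend on the index, because $F_1$ and $F_2$ agree on $L$. It is also nondecreasing in $j$. This proves Assumption 1, and solving the recursion gives (7).

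*Coverage.* For any $U\in\mathcal U_\Lambda(P)$, the state marginal of $d_U$ is a mixture of $d_1$ and the laws $U(\cdot\mid s,a)$. Each of these has density at most $R\Lambda/\min_ip_i$ relative to the state marginal of $\nu$. The action contributes a factor of at most two.

*Indistinguishability.* Each observed transition contains at most one index. For every $\omega$, the cell of that index is uniform, since all cells have the same type counts. We may therefore generate each observation by first drawing an independent uniform cell $\ell$. The rest of the observation depends on $\omega$ only through $\omega_\ell$.

Average one observation over a uniform $\omega_\ell$. If the index belongs to the source state, then $z+\omega_\ell$ is uniform and independent of $z$, so $i\sim p$ independently of the index. If the index belongs to the next state, then $z$ is uniform in both variants. In the persistent variant, this holds because $z=z'-\omega_\ell$ with $z'$ uniform on $\chi^{-1}(i)$. In each case we recover the conditional law under $P_0$ given the cell.

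When the $n$ cells are distinct, their shifts $\omega_\ell$ are independent. The mixture and $P_0$ then give the same conditional law to the whole sample. The probability of a repeated cell is at most $n^2/(2N)$. ∎

### C.2 Proof of Theorem 2

Let $F_1,F_2$ agree on $L$ and violate (4) for every $b$. Put $c^+=\rho_{\Lambda'}(F_1)=\rho_{\Lambda'}(F_2)$. The function $pD_\Lambda(F_1,b)+(1-p)D_\Lambda(F_2,b)$ is continuous on $[0,1]^2$, affine in $p$ and concave in $b$. By the minimax theorem and Lemma 1,
$$\min_p\rho_\Lambda\big(pF_1+(1-p)F_2\big)=\max_b\min_iD_\Lambda(F_i,b)<c^+.$$
By continuity, some positive rational weights give $c^-:=\rho_\Lambda(\bar F)<c^+$. Set $\Delta=c^+-c^-$ and $c=(c^++c^-)/2$, and use the refreshing variant.

Equation (7) and Hoeffding's inequality give the two value bounds. For $H=1$, equation (7) gives $V_\Lambda(P_0)=\gamma^2c^-$ and $V_{\Lambda'}(P_\omega)=\gamma^2c^+$.

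Finally, take $H=1$, $\varepsilon<\gamma^2\Delta/2$ and $\delta=1/4$, and suppose an estimator satisfies Definition 1. The event $\{\widehat V>\gamma^2c\}$ has probability at most $1/4$ under $P_0$ and at least $3/4$ under each $P_\omega$. This forces $n^2/(2N)\ge1/2$, so $n\ge\sqrt N$. Since $N$ is arbitrary and $C,d$ are fixed, the bracket is not learnable. ∎

If $F_1$ and $F_2$ have finite support, the state space is finite and has size $O(N)$ for fixed $H$. The argument then shows that $\Omega(\sqrt{|\mathcal S|})$ samples are needed. This applies to the square law.

### C.3 Proof of Remark 1

In the refreshing variant, a worst-case kernel reweights $y$ by the optimal density for $F_i$ under $P_\omega$, or for $\bar F$ under $P_0$. It leaves all other transitions unchanged. Call these kernels $U_\omega$ and $U_0$.

Under either kernel, the index is uniform at every visit to a walk block, and the type fractions are exactly $p$. The density ratios therefore do not depend on the index or on $\omega$. Call them $w_1$ and $w_0$, respectively.

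For any $f$, the function $\mathcal J_U'f+f$ is $\gamma$ times the $\nu$-density of the signed measure obtained by moving $f\nu$ one step under $U$ and $\pi$. If $f$ does not depend on the index, this measure is the same for every $U_\omega$, again because the type fractions are exact. Hence
$$\mathcal W=\{w_0,w_1\},\qquad\mathcal F=\{0,\ \mathcal J'_{U_0}(w_1-w_0),\ \mathcal J'_{U_\omega}(w_0-w_1)\}$$
serve the whole family. The density bound in the proof of Lemma 4 shows that these functions are bounded. ∎

### C.4 Proof of Theorem 3

Let $F_1$ be Bernoulli$(1/2)$, and let $F_2$ be the point mass at $c^+=1/(2\Lambda)$. By (1), both have robust mean $c^+$ at level $\Lambda$. Choose a rational $p_1$ with $0<p_1\le\min(\tau,\varepsilon/3)$. Then $c^+$ is a $\tau$-quantile of $\bar F$, so
$$c^-:=\rho_\Lambda(\bar F)=D_\Lambda(\bar F,c^+)=c^+-\frac{p_1}{4}\Big(1-\frac1\Lambda\Big)^2<c^+.$$
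Use the persistent variant, with $c=(c^++c^-)/2$ and $\Delta=c^+-c^-$. By (7), $V_\Lambda(P_0)\le e^{-H\Delta^2/2}$.

Under $P_\omega$, the initial index has type 2 with probability $1-p_1$. From such an index, every kernel that is absolutely continuous with respect to $P_\omega$ stays in type 2, where every coin has bias $c^+$. Hence, for all $t$,
$$V_t(P_\omega)\ge(1-p_1)\,\gamma^{2H}\big(1-e^{-H\Delta^2/2}\big).$$
Choose $H$ with $e^{-H\Delta^2/2}\le\varepsilon/3$, and then $\gamma_0$ with $\gamma_0^{2H}\ge1-\varepsilon/3$. ∎

## D Proofs for the Frontier

The equivalence in Theorem 4 follows from Theorems 1 and 2. It remains to decide when shared thresholds exist.

### D.1 The Square Law

If $\Lambda'\ge\Lambda^2$, Lemma 2(a) gives a shared threshold.

Suppose $\Lambda\le\Lambda'<\Lambda^2$. Both $\rho_t$ and $D_t$ commute with increasing affine maps. It is therefore enough to find two bounded laws that agree on $L$ and violate (4) for every real $b$.

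Let $X$ be Bernoulli$(\alpha)$ with $0<\alpha<\tau_{\Lambda'}$. Let $F_1$ and $F_2$ be the laws of
$$Y_1=\Lambda\Lambda'X-\Lambda\alpha,\qquad Y_2=\Lambda'\alpha-X.$$
The first has a rare gain and the second a rare loss. At a level $t\le\Lambda'$, the worst case changes the probability of the gain to $\alpha/t$ and that of the loss to $t\alpha$. Thus
$$\rho_t(F_1)=\alpha(\Lambda\Lambda'/t-\Lambda),\qquad\rho_t(F_2)=\alpha(\Lambda'-t).$$
Both equal $\alpha(\Lambda'-\Lambda)$ at $t=\Lambda$, and both vanish at $t=\Lambda'$. So the laws agree on $L$.

Direct calculation gives
$$D_\Lambda(F_1,0)=\alpha\big[\Lambda'-\Lambda^2+\alpha(\Lambda^2-1)\big],\qquad D_\Lambda(F_2,0)=\frac\alpha\Lambda\big[\Lambda'-\Lambda^2+\alpha\Lambda'(\Lambda^2-1)\big].$$
For small $\alpha$, both are negative. The concave function $D_\Lambda(F_1,\cdot)$ peaks at the quantile $-\Lambda\alpha<0$, so it is negative for all $b\ge0$. Likewise, $D_\Lambda(F_2,\cdot)$ peaks at $\Lambda'\alpha>0$, so it is negative for all $b\le0$. No $b$ satisfies (4). ∎

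### D.2 Half-Lines

Define $k(u)=u^2/(1-2u)$ on $[0,1/2)$. This function is increasing and convex, and for $t>1$,
$$k(\tau_t)=\frac1{t^2-1},\qquad k'(\tau_t)=\frac{2t}{(t-1)^2},\qquad1+k(\tau_t)+(1-\tau_t)k'(\tau_t)=\frac{t^2}{(t-1)^2}.\tag{8}$$

Put $\sigma=\sqrt{1-\Lambda^{-2}}$ and $t_*=1/(1-\sigma)=\Lambda^2(1+\sigma)>\Lambda$. Let $\kappa=k'(\tau_{t_*})=2(1-\sigma)/\sigma^2$. Then $0<\kappa<k'(\tau)$ and $(\Lambda-1)\kappa=\varphi(\Lambda)$.

Since $t_*^2/(t_*-1)^2=\sigma^{-2}=1+k(\tau)$, equation (8) gives $k(\tau)-k(\tau_{t_*})=(1-\tau_{t_*})\kappa$. It follows that $\int_0^\tau(k'-\kappa)_+=(1-\tau)\kappa$. Therefore
$$(\Lambda-\Lambda^{-1})\int_0^\tau(k'-\kappa)_+=(\Lambda-\Lambda^{-1})(1-\tau)\kappa=\varphi(\Lambda).\tag{9}$$

Write $A=\lambda^2/(\lambda-1)^2$, so that (5) reads $A(1/\Lambda-1/\Lambda')\ge\varphi(\Lambda)$. Call $\rho_\Lambda(F)-D_\Lambda(F,b)$ the *loss* of $b$ for $F$. Condition (4) says that both losses are at most $\rho_\Lambda-\rho_{\Lambda'}$. Below, the subscripts 1 and 2 refer to $F_1$ and $F_2$.

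**Sufficiency.** Let $F_1,F_2$ agree on $[\lambda,\infty)$, and order them so that $m=\mu_1-\mu_2\ge0$. By (1) and (8), $G_2=G_1+mk$ on $(0,\tau_\lambda]$. Taking left derivatives gives $\beta_2=\beta_1+mk'$ on the same interval.

Choose $b=\beta_1(\tau)+m\kappa$, which lies in $[\beta_1(\tau),\beta_2(\tau)]$. For $F_1$, only the second integral in (2) contributes, and its integrand is at most $m\kappa$. For $F_2$, only the first contributes, and its integrand is at most $m(k'-\kappa)_+$. By (9), both losses are at most $m\varphi(\Lambda)$.

We now bound the available slack. Let
$$E_i=\mathbb E_{F_i}\big(Y-\beta_i(\tau_\lambda)\big)_+=\mu_i-G_i(\tau_\lambda)-(1-\tau_\lambda)\beta_i(\tau_\lambda).$$
By (8), $E_1=E_2+mA\ge mA$. With $b'=\beta_1(\tau_{\Lambda'})\le\beta_1(\tau_\lambda)$,
$$\rho_\Lambda(F_1)-\rho_{\Lambda'}(F_1)\ge D_\Lambda(F_1,b')-D_{\Lambda'}(F_1,b')\ge\Big(\frac1\Lambda-\frac1{\Lambda'}\Big)E_1.$$
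Under (5), this is at least $m\varphi(\Lambda)$. The slack for $F_2$ is the same, so $b$ satisfies (4).

**Necessity.** Take $m>0$ small enough that $mA\le1/2$ and $mk'(\tau_\lambda)\le1$. Let $F_1$ be Bernoulli$(mA)$, and let $F_2$ have quantile function $u\mapsto mk'(\min(u,\tau_\lambda))$.

By (8), $\mu_2=m(A-1)$. On $[0,\tau_\lambda]$ we have $G_1=0$ and $G_2=mk$. So (1) gives $\rho_t(F_1)=\rho_t(F_2)=mA/t$ for every $t\ge\lambda$.

Let $b\in[0,1]$. If $b\le m\kappa$, then (2) and (9) show that the loss for $F_2$ is at least $m\varphi(\Lambda)$. If $b\ge m\kappa$, the loss for $F_1$ is
$$(\Lambda-\Lambda^{-1})(1-\tau-mA)\,b\ \ge\ m\varphi(\Lambda)\Big(1-\frac{mA}{1-\tau}\Big).$$
When (5) fails and $m$ is small, both bounds exceed the slack $mA(1/\Lambda-1/\Lambda')$. Hence no shared threshold exists. The same pair works for every $L\subseteq[\lambda,\infty)$. ∎

### D.3 The Nominal Level and Sharp Bounds

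Suppose $\inf L=1$, and let $F_1,F_2$ agree on $L$. Since $\rho_t$ is continuous at $t=1$, their means are equal. By (1), $G_1(\tau_t)=G_2(\tau_t)$ for all $t\in L\setminus\{1\}$. So for $t\in L\setminus\{1,\Lambda\}$, the threshold of Lemma 2(b) is the same for both laws.

Taking $t=\Lambda'>\Lambda$ proves part (c). If $\Lambda$ lies in the closure of $L\setminus\{\Lambda\}$, let $t\to\Lambda$ within that set. The losses of the common thresholds tend to zero, so any subsequential limit has zero loss for both laws. This proves sufficiency in part (d).

For necessity, suppose first that $\inf L>1$. Then (5) fails for $\lambda=\inf L$ and $\Lambda'=\Lambda$, so part (b) applies.

Suppose instead that $\Lambda$ is isolated in $L$. Choose $\alpha>0$ so that $[\tau-2\alpha,\tau+2\alpha]$ lies in $(0,1)$ and contains no $\tau_t$ with $t\in L\setminus\{\Lambda\}$. Define
$$\beta_1(u)=\begin{cases}0,&u\le\tau-2\alpha,\\ 1/3,&\tau-2\alpha<u\le\tau+\alpha,\\ 1,&u>\tau+\alpha,\end{cases}\qquad
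\beta_2(u)=\begin{cases}0,&u\le\tau-\alpha,\\ 2/3,&\tau-\alpha<u\le\tau+2\alpha,\\ 1,&u>\tau+2\alpha.\end{cases}$$
Both functions integrate to $2\alpha/3$ over $[\tau-2\alpha,\tau]$ and to $4\alpha/3$ over $[\tau,\tau+2\alpha]$, and they coincide elsewhere. By (1), the two laws agree on $L$. Their $\tau$-quantiles are unique and equal $1/3$ and $2/3$. By Lemma 1, no threshold has zero loss for both. ∎
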